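# On Optimal Correlation Preserving Mappings for Discrete Sources over a Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how two correlated finite alphabet sources should be mapped to the inputs of a Gaussian multiple access channel under average power constraints. For a doubly symmetric binary source with correlation $0<\rho<1$, and equal powers below a constant times $\rho(1-\rho)$, uncoded transmission exactly minimizes the total mean square error over all block lengths and bandwidths. This remains true on an open set of nearby binary sources. Next we take any finite source whose maximal correlation lies in $(0,1)$ and is a simple singular value. If the powers are small and comparable and the decoder side information is weak, an uncoded scheme maximizes the sum rate and minimizes the logarithmic loss over all block codes. Finally, for dependent finite sources without side information, at any positive powers, every letter by letter mapping that maximizes the sum rate has discrete inputs.

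## I. Introduction and Survey

This paper concerns two encoders which observe correlated discrete sources and share a Gaussian multiple access channel (GMAC). Correlated inputs add coherently, so a mapping which preserves the source correlation increases the received power. This matters most when power is scarce, as for sensors reporting quantized observations to a cluster head.

Rajesh, Sharma and Varshneya [1] proposed such a mapping. Since Gaussian inputs are best for a given covariance, they map each source letter to a Gaussian mixture and fit the joint input density to a correlated Gaussian. But the randomness which smooths the inputs is generated separately at the two encoders and carries no correlation. This leads to the question we study: *should the codewords be made Gaussian at all, and if not, what is the best mapping?*

We first review the related work. Cover, El Gamal and Salehi [2] introduced correlation preserving mappings, and Dueck [3] showed that letter by letter mappings are not optimal in general. Witsenhausen [4] proved that block mappings cannot exceed the maximal correlation of one source letter. Kang and Ulukus [5] used spectral constraints of this kind to bound the multi-letter sum rate. For lossy transmission, hybrid coding [6] gives sufficient conditions, and necessary conditions are given in [7], [8]. Bounds for binary sources over a GMAC appear in [8], [9]. We know of no earlier exact distortion for dependent discrete sources without a common part over a GMAC, other than zero distortion.

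For a single user, Gastpar, Rimoldi and Vetterli [10] showed that uncoded transmission is optimal when the source and the channel satisfy certain matching equalities. Over a GMAC, exact optimality was proved by Gastpar [11] for a sensor network, by Lapidoth and Tinguely [12] for a bivariate source below an SNR threshold, and in [13] for further matched systems. In [11]–[13] the sources are Gaussian, and the converses use an information bound attained by a Gaussian output. An uncoded discrete source never produces a Gaussian output, so a different converse is needed.

Discreteness of optimal inputs goes back to Smith [14], and was extended to the GMAC in [15]. There it is caused by a peak constraint. With independent sources and only average constraints, the optimal inputs are Gaussian.

Our contributions are as follows.

1. We obtain an analogue of the Lapidoth–Tinguely theorem for bits. It holds at low SNR for binary sources close to a doubly symmetric one with $0<\rho<1$, and for distortion weights close to those determined by the power ratio.
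2. For finite sources with a simple maximal correlation in $(0,1)$, we determine the multi-letter sum rate exactly at small, comparable powers and weak side information. We also give a single letter test for optimality.
3. For dependent finite sources without side information, we show that the letter by letter inputs which maximize the sum rate are discrete at every SNR.

Our tools include the Efron–Stein decomposition [16] and the concavity of mutual information in the matrix SNR [18], [19]. Combining a spectral gap with a dimension free local estimate is in the spirit of Samorodnitsky's high noise theorem for Boolean functions [17].

Section II gives the model and the main theorem. Section III treats the sum rate, and Section IV its special cases. Section V considers arbitrary SNR, and Section VI concludes. The proofs are in the appendices.

## II. Transmission of Correlated Bits over a GMAC

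Let $S_t=(U_{1t},U_{2t})$, $t\ge1$, be iid copies of a finite valued pair $S=(U_1,U_2)$ with distribution $p$. Every letter of $U_i$ has positive probability. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

*Definition:* In an $(n,l)$ *code*, encoder $i$ forms $X_i\in\mathbb R^l$ from $U_i^n$ and private randomness, with $E|X_i|^2\le nP_i$, where $P_i>0$. The decoder receives
$$Y=X_1+X_2+N,\qquad N\sim\mathcal N(0,I_l).$$
A *letter by letter mapping* is a $(1,1)$ code. An *uncoded scheme* has $l=n$ and $X_{it}=f_i(U_{it})$ for deterministic zero mean functions $f_i$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of the form $E[x_1(U_1)x_2(U_2)]$ on zero mean functions. Thus $\sigma_1$ is the maximal correlation. We use the following standard fact [4], [16].

**Lemma 1.** Each coordinate $x_i$ of $X_i$ can be written as
$$x_i=Ex_i+\sum_{\emptyset\ne J\subset\{1,\dots,n\}}x_{i,J}+x_{i,*}.$$
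Here $x_{i,*}=x_i-E[x_i|U_i^n]$, and $x_{i,J}$ is a sum of products, over $t\in J$, of zero mean functions of $U_{it}$. Terms with different labels are orthogonal, also across the users. The terms $x_{1,*},x_{2,*}$ are orthogonal. The correlation of $x_{1,J}$ and $x_{2,J}$ is at most $\sigma_1^{|J|}$ in absolute value.

In the rest of this section $U_i\in\{-1,1\}$ and $e_i=(U_i-EU_i)/\sqrt{\operatorname{Var}U_i}$. *Amplify and forward* (AF) is the uncoded scheme $f_i=\sqrt{P_i}\,e_i$. The distortions of a code are
$$D_i=\frac1n\sum_{t=1}^nE\big(U_{it}-E[U_{it}|Y]\big)^2 .$$
The doubly symmetric binary source (DSBS) has distribution $p_\rho(u_1,u_2)=(1+\rho u_1u_2)/4$.

**Theorem 1.** For every $\kappa>0$ there is $c=c(\kappa)>0$ with the following property. Let $0<\rho<1$ and $\eta=c\rho(1-\rho)$. Suppose that $P_1+P_2\le\eta$ and that the numbers
$$\frac{p(s)}{p_\rho(s)}\ \ (s\in\{-1,1\}^2),\qquad \frac{P_2}{\kappa^2P_1},\qquad w_1(1+\rho\kappa),\qquad w_2(1+\rho/\kappa)$$
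all lie in $[1-\eta,1+\eta]$. Then no $(n,l)$ code, for any $n$ and $l$, has a smaller value of $w_1D_1+w_2D_2$ than AF.

*Proof:* Given in Appendix A. ∎

The proof splits a code into a linear transformation of the AF signal and a remainder. The remainder has correlation at most $\sigma_1^2$ across the users, so it wastes power. The linear part loses information unless it is AF up to a rotation. These two losses exceed whatever coding can gain.

The hypotheses are inequalities. Thus, in contrast to the matching conditions of [10], optimality survives every small perturbation of the source and of the weights.

### A. Example

Take the DSBS with $P_1=P_2=P\le c(1)\rho(1-\rho)/2$. By Theorem 1 and Bayes' rule, the least value of $(D_1+D_2)/2$ is
$$D_{AF}=1-\frac{(1+\rho)^2}{2}\,E\left[\frac{\sinh W}{(1+\rho)\cosh W+(1-\rho)e^{2P}}\right],\qquad W\sim\mathcal N(4P,4P). \tag{1}$$

The restriction $0<\rho<1$ is needed. For $\rho=0$, AF has
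$$I(U_i;Y)\le\tfrac12I(U_1,U_2;Y)<\tfrac14\log(1+2P),$$
and channel coding gives both users the rate on the right. For $\rho=1$, AF has $I(U_1;Y)<\frac12\log(1+4P)$, and cooperation gives the rate on the right. In either case a rate distortion code at the larger rate strictly improves on AF, for every $P>0$.

The distortion of a fixed code is continuous in $\rho$, and its power does not depend on $\rho$. Hence the power threshold must tend to zero at both ends of $(0,1)$.

## III. Sum Rate for Finite Alphabets with Side Information

Now the alphabets are arbitrary finite sets. The decoder also knows $Z^n$, where $(S_t,Z_t)$ is iid and $Z$ is finite valued. Side information at encoder $i$ can be included in $U_i$. Define the sum rate
$$I^*=\sup\frac1nI(X_1,X_2;Y|Z^n),$$
the supremum being over all $n$, $l$ and all $(n,l)$ codes. This is the multi-letter form of the sum rate bound in [1, Theorem 1]. We write $\operatorname{mmse}(X|O)=E|X-E[X|O]|^2$.

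**Theorem 2.** (a) Let $(f_1,f_2)$ be an uncoded scheme with $Ef_i^2=P_i$, and let $O=(Z,f_1+f_2+N)$. The scheme attains $I^*$ if there are $\mu_1,\mu_2$ such that
$$\operatorname{mmse}\big(x_1(U_1)+x_2(U_2)\,\big|\,O\big)\le\mu_1Ex_1^2+\mu_2Ex_2^2 \tag{2}$$
for all zero mean $x_1,x_2$, with equality at $(f_1,f_2)$, and
$$\mu_1,\mu_2\ge1,\qquad(\mu_1-1)(\mu_2-1)\ge\sigma_1^4. \tag{3}$$

(b) Fix $p$ with $\sigma_2<\sigma_1<1$, and fix $B\ge1$. There is $\epsilon>0$ such that an uncoded scheme attains $I^*$ whenever
$$P_1+P_2\le\epsilon,\qquad 1/B\le P_2/P_1\le B,\qquad I(S;Z)\le\epsilon .$$

*Proof:* Given in Appendix B. ∎

For $l=n$, maximal correlation gives the upper bound $\frac12\log(1+P_1+P_2+2\sigma_1\sqrt{P_1P_2})$. The output of an uncoded scheme is not Gaussian. Hence in the range of Theorem 2 this bound is not approached, even as $n\to\infty$.

### A. Extension to multiple sources

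With $M$ users, let $\sigma_{ij}$ be the maximal correlation of $U_i$ and $U_j$, with $\sigma_{ii}=1$. Part (a) and its proof remain valid if (2) has $M$ terms and (3) is replaced by
$$\sum_{i,j}\sigma_{ij}^2a_ia_j\le\sum_i\mu_ia_i^2\qquad\text{for all }a_1,\dots,a_M\ge0 .$$

## IV. Special Cases

### A. Logarithmic loss

Let the decoder output a distribution $\hat s_t$ for each pair $S_t$ and incur the loss $-\log\hat s_t(S_t)$ [21]. The average loss is at least
$$\frac1n\sum_tH(S_t|Y,Z^n)\ge H(S|Z)-\frac1nI(S^n;Y|Z^n)\ge H(S|Z)-I^* .$$
An uncoded scheme which attains $I^*$ gives equality throughout. So under the hypotheses of either part of Theorem 2, the least loss is $H(S|O)$.

### B. Binary sources

Take positively correlated bits and AF. Put $\kappa=\sqrt{P_2/P_1}$, $\Lambda_{ij}=E\operatorname{Cov}(e_i,e_j|O)$ and
$$\mu_1=\Lambda_{11}+\kappa\Lambda_{12},\qquad\mu_2=\Lambda_{22}+\Lambda_{12}/\kappa .$$
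For $x_i=a_ie_i$, the right side of (2) exceeds the left by $\Lambda_{12}(\kappa a_1-a_2)^2/\kappa$. This vanishes for AF. Since $\Lambda_{11}\le1$, the condition $\mu_1\ge1$ implies $\Lambda_{12}\ge0$. Thus only (3) has to be checked.

### C. Doubly symmetric binary source

Let $P_1=P_2=P$, with no side information. Then $E[U_1|O]=E[U_2|O]$, so $\mu_1=\mu_2=1+\rho-2(1-D_{AF})$. Condition (3) becomes
$$2(1-D_{AF})\le\rho(1-\rho).$$
The nominal case of Lemma 2 below, at $v=0$, gives $1-D_{AF}\le(1+\rho)I(S;O)\le(1+\rho)^2P$. Therefore AF attains $I^*$ whenever
$$P\le\frac{\rho(1-\rho)}{2(1+\rho)^2}.$$
The source in [1, Section II-B] has $\rho=1/3$, and the condition is $P\le1/16$.

## V. Letter by Letter Mappings at Arbitrary SNR

At high SNR an uncoded scheme cannot maximize the sum rate, since it conveys at most $H(S)$. The encoders must then randomize. The next theorem shows that they should still use discrete inputs.

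**Theorem 3.** Let $U_1,U_2$ be dependent and finite valued, with no side information, and let $P_1,P_2>0$. The maximum of $I(X_1,X_2;Y)$ over letter by letter mappings $p(x_1|u_1)p(x_2|u_2)$ is attained. For every maximizer, each conditional law $p(\cdot|u_i)$ has only finitely many support points in any bounded interval.

*Proof:* Given in Appendix C. ∎

In particular, a mapping which contains a Gaussian component of positive variance, as in [1, Section IV-A], never maximizes the sum rate. This is consistent with [1, Lemma 2], which does not impose the constraint $X_1\leftrightarrow U_1\leftrightarrow U_2\leftrightarrow X_2$. Theorem 3 says nothing about the two individual rate constraints of [1], [2].

## VI. Conclusions

For dependent finite sources without side information, the letter by letter inputs of largest sum rate are discrete. At low SNR, under the hypotheses of Theorems 1 and 2, deterministic scalar maps are optimal among all block codes. The constant in Theorem 1 has not been evaluated. Mean square error for general sources and weights, and Hamming distortion, remain open.

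## Appendix A. Proof of Theorem 1

Put $\gamma=\rho(1-\rho)$, so that $\eta=c\gamma$. The letter $C$ and the implied constants in $O(\cdot)$ depend only on $\kappa$, and $c$ is taken sufficiently small in terms of $\kappa$. For matrices, $\|\cdot\|$ is the Frobenius norm.

Let $f_i$ be the AF maps, and put
$$r=E(f_1+f_2)^2\le2\eta,\qquad\phi_i=f_i/\sqrt r,\qquad T=\phi_1+\phi_2,\qquad\theta=\big(\sqrt{w_i}\,(U_i-EU_i)\big)_{i=1,2}.$$
Then $ET=0$ and $ET^2=1$. The AF output is $\sqrt rT+N$. Let $D_0$ be its weighted distortion and $I_0=I(S;\sqrt rT+N)$. Given the output $y$, the law of $S$ is $\pi_{\sqrt r\,y}$, where
$$\pi_v(s)=p(s)\exp\{vT(s)-rT(s)^2/2-\psi(v)\}$$
and $\psi$ normalizes. Let $m(v)=E_{\pi_v}\theta$.

Write $\nu_1=1+\rho\kappa$ and $\nu_2=1+\rho/\kappa$. The *nominal* case is $p=p_\rho$, $P_2/P_1=\kappa^2$, $w_i=1/\nu_i$, with $r$ replaced by $0$ in $\pi_v$. In that case $T$ is a multiple of $U_1+\kappa U_2$. The quantities $\phi_i,\theta,\pi_0$ are bounded by $C$ and lie within $C\eta$ of their nominal values. Also $\sigma_1=Ee_1e_2=\rho+O(\eta)>0$.

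**Lemma 2.** There is $\beta\in[1,1+C\eta]$, equal to $1$ in the nominal case, such that for all $v$ and all distributions $\pi$,
$$|E_\pi\theta-m(v)|^2\le2\beta\,\mathrm{KL}(\pi\|\pi_v).$$

*Proof:* A tilt of $p_\rho$ by the exponential of a linear function is proportional to $(1+\rho u_1u_2)(1+t_1u_1)(1+t_2u_2)$, with $|t_i|<1$. Under it,
$$\operatorname{Cov}(U_1,U_2)=\rho\,\frac{(1-t_1^2)(1-t_2^2)}{(1+\rho t_1t_2)^2}\in[0,\rho],$$
because $(1-t_1^2)(1-t_2^2)\le(1-|t_1t_2|)^2$. (This is the two spin case of an inequality in [24].) Hence $\operatorname{Var}(a_1U_1+a_2U_2)\le\nu_1a_1^2+\nu_2a_2^2$.

Any law proportional to $\pi_ve^{\langle x,\theta\rangle}$ is at most $e^{C\eta}$ times such a tilt, so its variances are larger by at most that factor. Thus $\operatorname{Cov}\theta\preceq\beta I$ under all these laws. Integrating twice gives
$$\log E_{\pi_v}e^{\langle x,\theta-m(v)\rangle}\le\beta|x|^2/2 .$$
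As in [22], the variational formula for relative entropy now gives $\langle x,E_\pi\theta-m(v)\rangle\le\mathrm{KL}(\pi\|\pi_v)+\beta|x|^2/2$. Optimize over $x$. ∎

Define
$$\Gamma(s,v)=|\theta(s)-m(v)|^2+2\beta\log\frac{\pi_v(s)}{p(s)}.$$
By Lemma 2, for every $\pi$ and $v$,
$$E_\pi\Gamma(\cdot,v)\le\operatorname{tr}\operatorname{Cov}_\pi\theta+2\beta\,\mathrm{KL}(\pi\|p), \tag{4}$$
with equality at $\pi=\pi_v$. For $k\ge0$ and standard normal $N$, put
$$\bar\Gamma(s,x,k)=E\,\Gamma\big(s,kT(s)+x+\sqrt kN\big),\qquad F(k)=E\bar\Gamma(S,0,k),\qquad\alpha(s)=\partial_x\bar\Gamma(s,0,r).$$
The equality case of (4) gives $F(r)=D_0+2\beta I_0$.

**Lemma 3.** The derivatives $\partial_x^2\bar\Gamma$, $\partial_x^3\bar\Gamma$ and $\partial_k\partial_x\bar\Gamma$ are bounded by $C$. Moreover
$$|\alpha|\le C\eta,\qquad|\partial_x^2\bar\Gamma(s,0,k)|\le C(\eta+k),\qquad F''(k)\ge-C(\eta+k),\qquad F'(r)=\tfrac12E[\alpha T].$$

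*Proof:* Derivatives of $m$ and $\psi$ are cumulants of bounded variables. So the $v$-derivatives of $\Gamma$ of orders 1 to 6 are bounded by $C$. Also $\partial_k\bar\Gamma=(T\partial_x+\frac12\partial_x^2)\bar\Gamma$. This proves the first sentence.

At $v=0$ the derivatives of $\Gamma$ are polynomials in $\beta$ and the values of $\theta,T,\pi_0$. They are therefore within $C\eta$ of their nominal values, which we now compute. By symmetry, in the nominal case
$$m(v)=m_1v+m_3v^3/6+O(v^5),\qquad\psi(v)=v^2/2+\chi v^4/24+O(v^6),$$
where $m_1=E[\theta T]$. The choice $w_i=1/\nu_i$ gives $\langle m_1,\theta\rangle=T$. Hence $\langle m_1,m\rangle=\psi'$, so $|m_1|=1$ and $\langle m_1,m_3\rangle=\chi$. Substituting,
$$\Gamma(s,v)=|\theta|^2-\tfrac13\langle\theta,m_3\rangle v^3+\tfrac14\chi v^4+O(v^5).$$
So nominally $\Gamma'(s,0)=\Gamma''(s,0)=0$, and
$$F''(0)=E\big[T^2\Gamma''+T\Gamma'''+\tfrac14\Gamma''''\big]=-\chi/2 .$$
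The covariance bound in Lemma 2 gives $\psi''\le1=\psi''(0)$, so $\chi\le0$. The three estimates follow, since $\partial_x\bar\Gamma$, $\partial_x^2\bar\Gamma$ and $F''$ are $C$-Lipschitz in $k$.

For the identity, return to the actual parameters. We have $\Gamma'=-2\langle\theta-m,m'\rangle+2\beta(T-\psi')$, so $E_{\pi_v}\Gamma'=0$ for all $v$. Differentiation gives $E_{\pi_v}[T\Gamma'+\Gamma'']=0$. Now $\pi_v$ is the law of $S$ given $rT+\sqrt rN=v$. Therefore $F'(r)=E[T\Gamma'+\frac12\Gamma'']=\frac12E[\alpha T]$. ∎

*The output density.* Let $\varphi$ be the standard normal density. The AF output has density $q(y)=\varphi(y)e^{\psi(\sqrt r\,y)}$. Hence
$$2\,\mathrm{KL}(\mathcal N(x,1)\|q)=(1-r)x^2+g(x),\qquad g(x)=rx^2-2E\psi(\sqrt r(x+N)).$$
In particular $2I_0=(1-r)r+Eg(\sqrt rT)$. Since $\psi'(0)=O(r)$ and $\psi''(0)=1+O(r)$,
$$|g''|\le Cr,\qquad|g'''|\le Cr^{3/2},\qquad|g'(x)|+|g''(x)|\le Cr^{3/2}\ \text{ for }|x|\le1. \tag{5}$$
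Put $b(s)=g'(\sqrt rT(s))/\sqrt r$. Then $|b|\le Cr$. Subtracting $g'(0)$ and using $ET=0$ gives $|E[bT]|\le Cr^{3/2}$.

*The multipliers.* Define
$$\Xi=\alpha-2\beta(1-r)T-\beta b=-2T+O(\eta),\qquad\mu_i=-\frac{E[\Xi\phi_i]}{2E\phi_i^2}=\nu_i+O(\eta)>0 .$$
Because $U_i$ is binary,
$$E[\Xi|U_i]=E\Xi-2\mu_i\phi_i. \tag{6}$$
Also
$$\mu:=\sum_i\mu_iE\phi_i^2=\beta\big(1-r+\tfrac12E[bT]\big)-\tfrac12E[\alpha T]. \tag{7}$$

*Decomposition of a code.* Fix an $(n,l)$ code. We may center its inputs and, by adding idle channel uses, assume $l\ge n$. For a function $a$ of $S$, write $\mathbf a=(a(S_t))_{t\le n}$. For a vector in $\mathbb R^l$, a prime denotes its first $n$ coordinates.

Let $X=X_1+X_2$. By the polar decomposition, we can rotate the channel coordinates so that $E[X\mathbf T^{\mathsf T}]=\binom A0$. Here $A$ is an $n\times n$ symmetric matrix with eigenvalues $a_j\ge0$. Write
$$X_i=\binom{A\boldsymbol\phi_i}{0}+R_i,\qquad R=R_1+R_2 .$$
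Then $ER_i=0$ and $E[R\mathbf T^{\mathsf T}]=0$. Put
$$\tau=\operatorname{tr}(A^2-rI),\qquad\mathcal M^2=\sum_j\frac{(a_j^2-r)^2}{1+a_j^2},\qquad\mathcal R^2=E|R|^2,\qquad\mathcal E=c^{1/4}(\mathcal M^2+\gamma\mathcal R^2).$$
Let $\delta^2=\sqrt c\,\gamma$. Then $\eta,r\le\delta^2/2$, and
$$(\sqrt r+\delta^2+\eta/\delta^2)\mathcal M^2+\delta\mathcal M\mathcal R+\delta^2\mathcal R^2\le C\mathcal E. \tag{8}$$

We use three elementary facts. First, since $ER'=0$, for any matrix $H$ and function $a$,
$$|E\langle H\mathbf a,R'\rangle|\le\|H\|\,\max|a|\;\mathcal R. \tag{9}$$
Second, a linear combination $\zeta$ of the $T_t$ satisfies $E|\zeta|^3\le C(E\zeta^2)^{3/2}$, as one sees from its fourth moment. Third, for a smooth function $u$,
$$|u(x+\zeta+\omega)-u(x)-u'(x)(\zeta+\omega)|\le|u''(x)|\zeta^2+\sup|u'''|\,|\zeta|^3+\sup|u''|\,(|\zeta\omega|+\omega^2). \tag{10}$$

*Step 1: Power.* Apply Lemma 1 to each coordinate of $R_1,R_2$. The term of $R$ with label $\{t\}$ has the form $x_1e_1(U_{1t})+x_2e_2(U_{2t})$ and is orthogonal to $T_t$. Since $E[Te_i]>0$ for both $i$, we get $x_1x_2\le0$. Thus for every label the correlation between the users is at most $\sigma_1^2$, and
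$$\mathcal R^2\le(1+\sigma_1^2\kappa)E|R_1|^2+(1+\sigma_1^2/\kappa)E|R_2|^2\le\sum_i(\mu_i-\gamma/C)E|R_i|^2 .$$
Since $\mathcal R^2\le2\sum_iE|R_i|^2$, it follows that $\sum_i\mu_iE|R_i|^2\ge(1+\gamma/C)\mathcal R^2$.

By (6) and the orthogonality of $R$ and $\mathbf T$,
$$2\sum_i\mu_iE\langle A\boldsymbol\phi_i,R_i'\rangle=-E\langle A\boldsymbol\Xi,R'\rangle=-E\langle A(\boldsymbol\alpha-\beta\mathbf b),R'\rangle .$$
The power constraints give $\sum_i\mu_iE|X_i|^2\le n\mu r$. Expanding the squares,
$$-\mu\tau+E\langle A(\boldsymbol\alpha-\beta\mathbf b),R'\rangle\ge(1+\gamma/C)\mathcal R^2. \tag{11}$$

*Step 2: Information.* Use $q^{\otimes n}\otimes\varphi^{\otimes(l-n)}$ as a reference output density. This gives
$$2I(X;Y)\le(1-r)\operatorname{tr}A^2+\mathcal R^2+\sum_{t\le n}Eg(X'_t)-2\,\mathrm{KL}(P_{Y'}\|q^{\otimes n}). \tag{12}$$

If $\nabla^2(-\log Q)\succeq\frac12I$, then the quadratic Wasserstein distance satisfies $W_2^2(P,Q)\le4\,\mathrm{KL}(P\|Q)$ [23]. This applies to $Q=q^{\otimes n}$, since $(-\log q)''=1-r\psi''\ge\frac12$.

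Along the $j$th eigenvector of $A$, the second moment of $Y'$ is $1+a_j^2+z_j$, where $z_j\ge0$ and $\sum_jz_j\le\mathcal R^2$. Under $q^{\otimes n}$ it is $1+r$. The triangle inequality in $L^2$ gives
$$W_2^2\ge\sum_j\Big(\sqrt{1+a_j^2+z_j}-\sqrt{1+r}\Big)^2\ge\frac{\mathcal M^2}{6}-\frac r2\mathcal R^2 .$$
For the last inequality, note that each summand has derivative at least $-r/2$ in $z_j$, and that $(\sqrt{1+a_j^2}+\sqrt{1+r})^2\le6(1+a_j^2)$.

Next we bound the sum in (12). Let $\Delta=A-\sqrt rI=\Delta_0+\Delta_1$, where $\Delta_0$ and $\Delta_1$ are its parts on the eigenspaces with $a_j\le1$ and $a_j>1$. Comparing eigenvalues,
$$r\|\Delta\|^2\le r\|\Delta_0\|^2+\|\Delta_1\|^2\le2\mathcal M^2 .$$
Apply (10) to $g$ at $x=\sqrt rT_t$, with $\zeta=(\Delta_0\mathbf T)_t$ and $\omega=(\Delta_1\mathbf T+R')_t$. Here $E\zeta^2\le1$, so $E|\zeta|^3\le CE\zeta^2$. By (5) and Cauchy–Schwarz, the expected errors sum to at most $C(\sqrt r\mathcal M^2+\sqrt r\mathcal M\mathcal R+r\mathcal R^2)\le C\mathcal E$.

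The linear terms sum to
$$\sqrt r\,E\langle\mathbf b,\Delta\mathbf T+R'\rangle=\tfrac12E[bT]\,(\tau-\|\Delta\|^2)+E\langle A\mathbf b,R'\rangle-E\langle\Delta\mathbf b,R'\rangle,$$
where we used $A^2-rI=2\sqrt r\Delta+\Delta^2$. The two terms on the right which contain $\Delta$ are $O(\mathcal E)$, by the bounds on $b$ and (9). Hence
$$2I(X;Y)\le2nI_0+\big(1-r+\tfrac12E[bT]\big)\tau+E\langle A\mathbf b,R'\rangle+\mathcal R^2-\frac{\mathcal M^2}{12}+C\mathcal E. \tag{13}$$

*Step 3: Distortion.* Let $G$ have the eigenvectors of $A$, with eigenvalue $a_j$ if $a_j\le\delta$ and $\delta^2/a_j$ otherwise. Then $K=GA$ has eigenvalues $\min(a_j^2,\delta^2)$, and $G^2\preceq K\preceq\delta^2I$. Comparing eigenvalues again,
$$\|K-rI\|^2\le2\mathcal M^2,\qquad\max\{\operatorname{tr}(A^2-K),\,\|A-G\|^2\}\le\sum_{a_j>\delta}a_j^2\le\frac{8\mathcal M^2}{\delta^2}. \tag{14}$$

With an independent standard Gaussian vector $\tilde N$, put
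$$V=GY'+(K-G^2)^{1/2}\tilde N .$$
Then $V$ is $K\mathbf T+GR'$ plus independent Gaussian noise of covariance $K$. Let $k_t=K_{tt}$, $\zeta_t=\sum_{t'\ne t}K_{tt'}T_{t'}$ and $\omega_t=(GR')_t$.

Apply (4) with $v=V_t$ and $\pi$ the law of $S_t$ given $Y$. Since $\sum_tI(S_t;Y)\le I(X;Y)$, the total distortion $\mathcal D=n(w_1D_1+w_2D_2)$ satisfies
$$\mathcal D+2\beta I(X;Y)\ge\sum_tE\,\Gamma(S_t,V_t)=\sum_tE\,\bar\Gamma(S_t,\zeta_t+\omega_t,k_t). \tag{15}$$
We have $0\le k_t\le\delta^2$ and $E\zeta_t^2\le\delta^4$, so $E|\zeta_t|^3\le C\delta^2E\zeta_t^2$. Also
$$\sum_t\big[(k_t-r)^2+E\zeta_t^2\big]=\|K-rI\|^2\le2\mathcal M^2,\qquad\sum_tE\omega_t^2\le\delta^2\mathcal R^2 .$$

Apply (10) to $\bar\Gamma(S_t,\cdot,k_t)$ at $0$. The term linear in $\zeta_t$ has mean zero, since $\zeta_t$ is centered and independent of $S_t$. By Lemma 3,
$$|\partial_x\bar\Gamma(s,0,k_t)-\alpha(s)|\le C|k_t-r|,\qquad F(k_t)\ge F(r)+F'(r)(k_t-r)-C\delta^2(k_t-r)^2 .$$
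So the right side of (15) is at least
$$nF(r)+F'(r)\operatorname{tr}(K-rI)+E\langle G\boldsymbol\alpha,R'\rangle-C(\delta^2\mathcal M^2+\delta\mathcal M\mathcal R+\delta^2\mathcal R^2).$$
By (9), (14) and $|\alpha|\le C\eta$, replacing $K$ by $A^2$ and $G$ by $A$ changes this by at most $C\eta(\mathcal M^2/\delta^2+\mathcal M\mathcal R/\delta)$. Using (8),
$$\mathcal D+2\beta I(X;Y)\ge n(D_0+2\beta I_0)+\tfrac12E[\alpha T]\,\tau+E\langle A\boldsymbol\alpha,R'\rangle-C\mathcal E. \tag{16}$$

*Conclusion.* Combine (13) and (16), using (7), and then apply (11):
$$\begin{aligned}\mathcal D-nD_0&\ge-\mu\tau+E\langle A(\boldsymbol\alpha-\beta\mathbf b),R'\rangle-\beta\mathcal R^2+\frac{\mathcal M^2}{12}-C\mathcal E\\&\ge\frac{\mathcal M^2}{12}+\Big(\frac1C-Cc\Big)\gamma\mathcal R^2-Cc^{1/4}(\mathcal M^2+\gamma\mathcal R^2).\end{aligned}$$
This is nonnegative for $c$ small enough. No constant depends on $n$, $l$ or $\rho$. ∎

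## Appendix B. Proof of Theorem 2

We use two known facts about a finite valued random vector $V$. First, $I(V;K^{1/2}V+N)$ is concave in the positive definite matrix $K$, with gradient $\frac12E\operatorname{Cov}(V|K^{1/2}V+N)$ [18], [19]. Second, the gradient of $I(V;HV+N)$ in the matrix $H$ is $H\,E\operatorname{Cov}(V|HV+N)$ [20].

*Part (a).* Let $f=f_1+f_2$, $\mathbf f=(f(S_t))_{t\le n}$ and $I_0=I(S;f+N|Z)$. Take any code, let $X=X_1+X_2$, and generate $O^n$ with independent noise.

Suppose first that $X$ is finite valued. Condition on $Z^n$ and take $V=(X,\mathbf f)$. Bound the mutual information at $K=\operatorname{diag}(I,\varepsilon I)$ by the tangent plane at $\operatorname{diag}(\varepsilon I,I)$. Letting $\varepsilon\to0$ gives
$$2I(X;Y|Z^n)\le2nI_0+\operatorname{mmse}(X|O^n)-n\operatorname{mmse}(f|O). \tag{17}$$
For general $X$, approximate it in $L^2$ by finite valued vectors. The left side of (17) is lower semicontinuous and the right side is continuous, so (17) still holds.

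Now expand a coordinate $x_1+x_2$ of $X$ by Lemma 1. The conditional mean of $x_{i,J}$ given $O^n$ is a sum of products, over $t\in J$, of zero mean functions of $O_t$. So these conditional means are also orthogonal for different $J$. The conditional mean of $x_{i,*}$ is zero. Hence
$$\operatorname{mmse}(x_1+x_2|O^n)=\sum_J\operatorname{mmse}(x_{1,J}+x_{2,J}|O^n)+Ex_{1,*}^2+Ex_{2,*}^2 .$$
For $|J|=1$ use (2). For $|J|\ge2$, put $a_i^2=Ex_{i,J}^2$. By (3) the corresponding term is at most
$$a_1^2+a_2^2+2\sigma_1^2|a_1a_2|\le\mu_1a_1^2+\mu_2a_2^2 .$$
For the last two terms use $\mu_i\ge1$. Summing over labels and coordinates,
$$\operatorname{mmse}(X|O^n)\le n(\mu_1P_1+\mu_2P_2)=n\operatorname{mmse}(f|O).$$
Thus (17) gives $I^*=I_0$.

*Part (b).* If the claim fails, it fails along a sequence with $P_1+P_2\to0$, $I(S;Z)\to0$ and $P_2/P_1\to\kappa^2>0$. For any uncoded scheme and any function $x$ of $S$, Pinsker's inequality gives
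$$0\le\operatorname{Var}x-\operatorname{mmse}(x|O)\le2\max|x|^2\,I(S;O)\le2\max|x|^2\big(I(S;Z)+P_1+P_2\big). \tag{18}$$
Concavity in the scalar SNR gives $\operatorname{mmse}(f|O)\le2I_0\le\operatorname{Var}f$. So $2I_0=\operatorname{Var}f+o(P_1)$, uniformly over uncoded schemes.

Choose $(f_1,f_2)$ to maximize $I_0$ subject to $Ef_i=0$ and $Ef_i^2=P_i$. The correlation of $f_1$ and $f_2$ then tends to $\sigma_1$. By the gradient formula and Lagrange's rule, there are $\mu_1,\mu_2$ such that
$$E\operatorname{Cov}(f,x_i|O)=\mu_iE[f_ix_i]\qquad\text{for all zero mean }x_i(U_i). \tag{19}$$
Taking $x_i=f_i$ and using (18), we get $\mu_1\to1+\sigma_1\kappa$ and $\mu_2\to1+\sigma_1/\kappa$. Since $\sigma_1^2>\sigma_1^4$, condition (3) eventually holds.

On the finite dimensional space of zero mean pairs, consider the quadratic form
$$\mathcal Q(x_1,x_2)=\mu_1Ex_1^2+\mu_2Ex_2^2-\operatorname{mmse}(x_1+x_2|O).$$
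By (18) it converges to $\sigma_1\kappa Ex_1^2+\sigma_1\kappa^{-1}Ex_2^2-2E[x_1x_2]$. Since $\sigma_2<\sigma_1$, this limit is positive semidefinite with a one dimensional kernel. So eventually all eigenvalues of $\mathcal Q$, except possibly the smallest, are positive.

By (19), $(f_1,f_2)$ is in the kernel of $\mathcal Q$. The smallest eigenvalue is therefore zero, and (2) holds with equality at $(f_1,f_2)$. Part (a) now gives a contradiction. ∎

## Appendix C. Proof of Theorem 3

*Existence.* Maximizing $I(X_1,X_2;Y)$ is the same as maximizing the differential entropy $h(Y)$. The feasible families of conditional laws form a weakly compact set. Under weak convergence the output densities $q$ converge pointwise. They satisfy $0\le-q\log q\le|y|q+e^{-|y|}$ and have bounded second moments. So $h(Y)$ is continuous, and the maximum is attained.

*A maximizer has correlated inputs.* Let $e_1,e_2$ be zero mean, unit variance functions with $Ee_1e_2=\sigma_1>0$. Try $X_i=\sqrt{P_i}(\sqrt t\,e_i+\sqrt{1-t}\,G_i)$, with independent standard normal $G_i$. With $P=P_1+P_2$,
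$$I(X_1,X_2;Y)=\tfrac12\log(1+(1-t)P)+I(S;Y)=\tfrac12\log(1+P)+\frac{t\sigma_1\sqrt{P_1P_2}}{1+P}+o(t).$$
So the maximum exceeds $\frac12\log(1+P)$, and every maximizer has $\operatorname{Cov}(X_1,X_2)>0$.

*Optimality conditions.* This step follows Smith [14]. Fix a maximizer, with output density $q$, and let $j=-\log q$. Then $j\ge0$ and $j(y)\to\infty$ as $|y|\to\infty$. By Jensen's inequality, $j$ grows at most quadratically.

Keep the mapping of user 2 fixed. Then $h(Y)$ is concave in the mapping of user 1, and the power constraint is linear and strictly feasible. So for some $\lambda\ge0$, the mapping of user 1 maximizes $h(Y)-\lambda EX_1^2$.

Let $\xi_u$ have the law of $X_2+N$ given $U_1=u$, and put
$$\Phi_u(x)=Ej(x+\xi_u)-\lambda x^2,\qquad c_u=E[\Phi_u(X_1)|U_1=u].$$
Move a fraction $t$ of $p(\cdot|u)$ to a point $x$. The new output density is $q_t=(1-t)q+tq_1$, with $\mathrm{KL}(q_1\|q)<\infty$. Hence $\mathrm{KL}(q_t\|q)=o(t)$, and its entropy is $\int q_tj+o(t)$. Optimality gives
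$$\Phi_u(x)\le c_u\qquad\text{for all }x. \tag{20}$$
By continuity and the definition of $c_u$, equality holds on the support of $p(\cdot|u)$. Since $j\to\infty$, (20) forces $\lambda>0$.

*Discreteness.* The function $Ej(x+\xi_u)$ is the Gaussian convolution of a function of quadratic growth, so $\Phi_u$ is real analytic. Suppose that the support of some $p(\cdot|u)$ has a finite accumulation point. Then $\Phi_u\equiv c_u$.

Let $u'$ be any letter, and take $\xi_u$ and $\xi_{u'}$ independent. Compute $Ej(x+\xi_u+\xi_{u'})$ by integrating in the two possible orders. The identity for $u$ and (20) for $u'$ give
$$c_u+\lambda E(x+\xi_{u'})^2=Ej(x+\xi_u+\xi_{u'})\le c_{u'}+\lambda E(x+\xi_u)^2\qquad\text{for all }x\in\mathbb R .$$
The quadratic terms cancel, so the linear terms must agree: $E\xi_{u'}=E\xi_u$. Thus $E[X_2|U_1]$ is constant. Since $X_1$ and $X_2$ are independent given $U_1$, they are uncorrelated, a contradiction. The same argument applies to user 2. ∎
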